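\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\zo}{\zeta_1}
\newcommand{\zt}{\zeta_2}
\newcommand{\amax}{a_{\mathrm{MAX}}}
\newcommand{\uopt}{u_{\mathrm{opt}}}
\newcommand{\ecost}{\mathrm{ECost}}
\newcommand{\eopt}{\mathrm{ECost}_{\mathrm{opt}}}
\newcommand{\regret}{\mathrm{Regret}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{pde}{PDE Assumption for $\mu$}

\title{Optimal Agnostic Control in a Bounded Parameter Range:\\
A Short Proof Under the PDE Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
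We consider the system $dq=(aq+u)\,dt+dW$, with a quadratic cost over a finite
time horizon, when the constant $a$ is known only to lie in a given bounded
interval. Assuming that the Bellman equation for each prior has a classical
solution obeying certain growth bounds, Carruth, Eggl, Fefferman and Rowley
proved that worst-case regret is minimized by the optimal Bayesian strategy for
a prior with finite support. We give a short, self-contained proof of that
theorem and of their two theorems on Bayesian control. Our results are also
conditional on this assumption, which we do not prove. We need it in a weaker
form, with no third derivatives and no uniformity in the prior.
\end{abstract}

\tableofcontents

\section{Introduction}

Agnostic control asks how well one can steer a system over a fixed time horizon
when its dynamics have to be learned along the way and no prior belief about
them is available. Carruth, Eggl, Fefferman and Rowley \cite{CEFR} answered this
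question for a one-dimensional linear model with one unknown parameter in a
bounded interval. Assuming that a certain Bellman equation can be solved, they
showed that the best strategy is Bayesian, for a prior carried by finitely many
points.

Their proof works in discrete time and then passes to the limit, and it runs to
about ninety pages. Here we give a proof in a few pages, for the same strategies
and the same notions of regret, under a weaker form of the same assumption. We
use no result of \cite{CEFR}. Statements of that paper are numbered as in its
arXiv version of September 2023.

\subsection*{The Model System}

Fix a starting position $q_0\in\R$, a time horizon $T>0$, and an interval
$I=[-\amax,\amax]$. The position $q(t)$ of a particle evolves by
\begin{equation}\label{eq:sde}
dq=(aq+u)\,dt+dW,\qquad q(0)=q_0,
\end{equation}
where $W$ is Brownian motion. A \emph{strategy} $\sigma$ chooses the control
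$u(t)$ from the past of $q$, and possibly from coin flips, without access to the
constant $a$. Strategies, and the subclass of \emph{tame} strategies, are defined
precisely in Section~\ref{sec:game}. We write $q^{\sigma,a}$, $u^{\sigma,a}$ for
the resulting processes, and set
\[
\ecost(\sigma,a)=\E\int_0^T\big\{q^{\sigma,a}(t)^2+u^{\sigma,a}(t)^2\big\}\,dt .
\]

In \emph{Bayesian control} we are given a prior, that is, a probability measure
$\mu$ on $I$, and we minimize
$\ecost(\sigma,\mu)=\int_I\ecost(\sigma,a)\,d\mu(a)$.

In \emph{agnostic control} we know only that $a\in I$. Let
$\eopt(a)=\inf_\sigma\ecost(\sigma,a)$ be the optimal expected cost for known
$a$. Let $\regret(\sigma,a)$ be any one of
\begin{equation}\label{eq:regrets}
\ecost(\sigma,a)-\eopt(a),\qquad
\frac{\ecost(\sigma,a)}{\eopt(a)},\qquad
\frac{\ecost(\sigma,a)}{\eopt(a)+\gamma}\quad(\gamma>0).
\end{equation}
These are the \emph{additive}, \emph{multiplicative} and \emph{hybrid} regrets.
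The goal is to minimize the worst-case regret
$\regret^*(\sigma)=\sup_{a\in I}\regret(\sigma,a)$.

To state the results we need the Bellman equation. Given a prior $\mu$, put
\[
Z(\zo,\zt)=\int_I\exp\Big(a\zo-\frac{a^2}{2}\zt\Big)\,d\mu(a),\qquad
\bar a=\frac{\partial_{\zo}Z}{Z}.
\]
The Bellman equation for a function $S(q,t,\zo,\zt)$ is
\begin{equation}\label{eq:pde}
\begin{split}
0={}&\partial_tS+(\bar aq+\uopt)\,\partial_qS+\bar aq^2\,\partial_{\zo}S
      +q^2\,\partial_{\zt}S\\
    &+\tfrac12\partial_q^2S+q\,\partial_q\partial_{\zo}S
      +\tfrac12q^2\,\partial_{\zo}^2S+q^2+\uopt^2,
\end{split}
\end{equation}
where $\uopt=-\frac12\partial_qS$, with terminal condition $S|_{t=T}=0$.

\begin{pde}
This problem has a solution $S$ on $\R\times[0,T]\times\R\times[0,\infty)$ such
that $S$, $\partial_tS$ and the derivatives of order at most two in
$(q,\zo,\zt)$ are continuous, and such that, for some constants $K,m>0$,
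\begin{equation}\label{eq:growth}
|\uopt|\le K(1+|q|),\qquad
|\partial_{\zo}S|\le K(1+|q|+|\zo|+\zt)^m .
\end{equation}
\end{pde}

The assumption made in \cite[Chapter 3, Section 3]{CEFR} implies this one. It
also requires $S\ge0$ and polynomial bounds on all derivatives of order at most
three.

Given such an $S$, let $\sigma_\mu$ denote the feedback
\begin{equation}\label{eq:feedback}
u(t)=\uopt\big(q(t),t,\zo(t),\zt(t)\big),\qquad
\zo(t)=\int_0^tq\,(dq-u\,ds),\qquad \zt(t)=\int_0^tq^2\,ds .
\end{equation}
The first two theorems concern Bayesian control.

\begin{thm}\label{thm:1}
Let $\mu$ be a prior on $I$ for which the PDE Assumption holds. Then
$\sigma_\mu$ is a tame strategy, and:
\begin{enumerate}[label=\textup{(\Alph*)}]
\item $\ecost(\sigma_\mu,\mu)=S(q_0,0,0,0)$.
\item $\ecost(\sigma',\mu)\ge\ecost(\sigma_\mu,\mu)$ for every strategy
$\sigma'$, with equality only if $\sigma'=\sigma_\mu$.
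\end{enumerate}
\end{thm}

\begin{thm}[Quantitative Uniqueness]\label{thm:2}
Let $\mu$ be a prior on $I$ for which the PDE Assumption holds. For each
$\varepsilon>0$ there is $\delta>0$ such that every strategy $\sigma'$ with
$\ecost(\sigma',\mu)\le\ecost(\sigma_\mu,\mu)+\delta$ satisfies
\[
\int_I\E\int_0^T\big\{|q^{\sigma',a}-q^{\sigma_\mu,a}|^2
+|u^{\sigma',a}-u^{\sigma_\mu,a}|^2\big\}\,dt\,d\mu(a)<\varepsilon .
\]
\end{thm}

The main theorem concerns agnostic control.

\begin{thm}\label{thm:3}
Fix $I$, $q_0$, $T$ and one of the regrets \eqref{eq:regrets}. Suppose that the
PDE Assumption holds for every prior on $I$, with constants that may depend on
the prior. Then there are a prior $\mu$, a finite set $E\subset I$ and a tame
strategy $\sigma$ with the following properties.
\begin{enumerate}[label=\textup{(\Roman*)}]
\item $\sigma=\sigma_\mu$ is the optimal Bayesian strategy for $\mu$.
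\item $\mu$ is supported in $E$.
\item $E$ is exactly the set on which $\regret(\sigma,\cdot)$ attains its
maximum over $I$.
\item $\regret^*(\sigma)\le\regret^*(\sigma')$ for every strategy $\sigma'$,
with equality only if $\sigma'=\sigma$.
\end{enumerate}
\end{thm}

\subsection*{Recap}

Theorems \ref{thm:1}, \ref{thm:2} and \ref{thm:3} contain Theorems 1, 2 and 3 of
\cite{CEFR}, and like them they are conditional on the PDE Assumption. The proof
gives a little more than was stated there. In Theorem~\ref{thm:2} the competitor
need not be tame, so $\delta$ does not depend on a tame constant. The equality
cases in (B) and (IV) are settled among all strategies. Finally, \cite{CEFR}
assumes estimates that are uniform over all priors, whereas our proof of
Theorem~\ref{thm:3} uses the PDE Assumption for just one prior, which is defined
without reference to the PDE.

\subsection*{Ideas from the Proofs}

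The proof rests on three observations.

First, the dependence on $a$ is carried by the exact likelihood
$\exp(a\zo-\frac12a^2\zt)$. With It\^o's formula, this shows that the excess
Bayesian cost of a control equals the mean of $\int_0^T(u-\uopt)^2\,dt$. It also
shows that the expected cost is analytic in $a$. No discrete approximations of
densities, posteriors or moments are needed.

Second, $\zo$ can be written without a stochastic integral. The closed loop is
then an ordinary differential equation for each path of $W$, and its stability
is a deterministic Gronwall estimate.

Third, we do not construct the prior by approximation. We take it from a
maximizer $\nu$ of an upper semicontinuous function on the probability measures
on $I$, and then move a mass $1/n$ of $\nu$ to an arbitrary point $a$.
Strategies that are nearly optimal for the perturbed measures are nearly optimal
for $\nu$, and their regret at $a$ is at most the maximum value plus $1/n$.
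Fatou's lemma passes this bound to the Bayesian strategy. This step replaces the
mixed strategies, the induction on finite sets of parameters, and the
compactness argument for solutions of the PDE in \cite[Chapter 5]{CEFR}.

\subsection*{Future Directions}

We leave two questions open.
\begin{itemize}
\item Does the PDE Assumption hold? For Theorem~\ref{thm:3} it would suffice to
verify it for the single prior constructed in Section~\ref{sec:main}.
\item How many points can $E$ have, in terms of $\amax$, $q_0$ and $T$? Our
argument gives no bound.
\end{itemize}

\subsection*{Survey of Prior Literature}

Agnostic control was introduced in \cite{FGRW} for a particle with an unknown
constant drift. For the system \eqref{eq:sde}, a strategy with bounded
multiplicative regret was found in \cite{CEFRW}. The paper \cite{CEFR} treats a
bounded range of $a$, and its sequel \cite{CEFR2} treats arbitrary real $a$; both
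are summarized in \cite{survey}. We know of no earlier proof of
Theorem~\ref{thm:3} other than the one in \cite{CEFR}.

From \cite{CEFR} we take the problem, the definition of a strategy, the
statistics $\zo,\zt$ and the Bellman equation. We also follow that paper in
measuring a competitor by the mean square of $u-\uopt$, and in deducing that $E$
is finite from analyticity and exponential growth in $a$.
Lemmas~\ref{lem:analytic} through \ref{lem:compare} below all have discrete-time
counterparts there.

The remaining tools are classical. Changes of measure and the innovations
process are standard in Bayesian adaptive control; see \cite{BKR}. In
particular, Cohen, Knochenhauer and Merkel \cite{CKM} use the same function $Z$
to reduce such a problem to one with full information. They treat bounded
coefficients and a compact control set, and obtain viscosity solutions and
$\varepsilon$-optimal controls. Lemma~\ref{lem:compare} is a verification
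argument in the sense of \cite{FR}. Removing a stochastic integral by
integration by parts is a familiar device in filtering \cite{Clark}, and the
formula \eqref{eq:zeta} for $\zo$ appears in \cite{CEFR} as well. The change of
parameter in Lemma~\ref{lem:minimizing} is a contiguity argument in the sense of
Le Cam \cite{LeCam}.

Least favorable priors go back to Wald \cite{Wald}, and perturbing a maximizer
toward a point mass is the usual first-order argument for max--min problems
\cite{Danskin}. That an analytic, nonconstant risk forces finite support is well
known from the estimation of a bounded parameter \cite{Ghosh,CS}. Our
contribution is to combine these tools so that no estimate uniform in the prior,
or in the competing strategy, is required.

\section{The Game}\label{sec:game}

Our probability space $(\Omega,\Prob)$ carries a Brownian motion $W$ on $[0,T]$
and an independent sequence $\xi\in\{0,1\}^{\mathbb N}$ of fair coin flips. Let
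$(\cF_t)$ be the usual augmentation of the filtration generated by $\xi$ and
$W$, so that $\xi$ is $\cF_0$-measurable. We write $\|\cdot\|_\infty$ for the
supremum norm on $[0,T]$.

Let $a\in\R$, and let $w$ be a continuous function on $[0,T]$ with $w(0)=0$. A
\emph{trajectory for $(a,w)$} is a pair $x=(q,u)$ with $u\in L^2[0,T]$ and
\[
q(t)=q_0+\int_0^t(aq+u)\,ds+w(t).
\]
Its cost is $\|x\|^2=\int_0^T(q^2+u^2)\,dt$, the squared norm in the Hilbert
space $H=L^2[0,T]\times L^2[0,T]$. To each trajectory we attach the functions
\begin{equation}\label{eq:zeta}
\zo(t)=\tfrac12\big(q(t)^2-q_0^2-t\big)-\int_0^tqu\,ds,\qquad
\zt(t)=\int_0^tq^2\,ds .
\end{equation}
They depend on $x$ alone. If $w=W$ and $u$ is progressively measurable, then
It\^o's formula for $q^2$ gives
\begin{equation}\label{eq:zetaito}
\zo(t)=\int_0^tq\,(dq-u\,ds)=a\zt(t)+\int_0^tq\,dW,
\end{equation}
in agreement with \eqref{eq:feedback}.

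A \emph{control law} $\sigma$ is a condition on $(q,u,\xi)$, making no reference
to $a$ or $w$, with the following two properties.
\begin{enumerate}[label=(L\arabic*)]
\item For each $(a,w,\xi)$, exactly one trajectory for $(a,w)$ obeys $\sigma$.
Its value at time $t$ is a Borel function of $t$, $a$, $\xi$ and the path $w$
stopped at time $t$.
\item For some constant $K$, these trajectories satisfy
$|u(t)|\le K\big(1+\max_{s\le t}|q(s)|\big)$.
\end{enumerate}
By (L2) and Gronwall's inequality, if $|a|\le M$ then
\begin{equation}\label{eq:apriori}
\|q\|_\infty+\|u\|_\infty\le C(1+\|w\|_\infty),\qquad
\|\zo\|_\infty+\|\zt\|_\infty\le C(1+\|w\|_\infty)^2,
\end{equation}
where $C$ depends only on $K,M,q_0,T$. Taking $w=W$, we obtain a random
trajectory $x^{\sigma,a}=(q^{\sigma,a},u^{\sigma,a})$. For a Borel function $F$
on $C[0,T]\times L^2[0,T]$ we write $\E^\sigma_a[F]=\E[F(x^{\sigma,a})]$, and
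similarly $\Prob^\sigma_a$. Thus $\ecost(\sigma,a)=\E^\sigma_a[\|x\|^2]$.

The basic example is a \emph{step law}. It is given by a partition
$0=t_0<\dots<t_N=T$ and Borel functions $f_k$, and it prescribes
\[
u(t)=f_k\big(q(t_1),\dots,q(t_k),\xi\big)\quad\text{for }t_k\le t<t_{k+1},
\qquad |f_k(q_1,\dots,q_k,\xi)|\le K(1+|q_k|).
\]
(The value $u(T)$ plays no role.) Property (L1) follows by solving for $q$ on
one interval at a time.

A \emph{strategy} $\sigma$ is a family $(x^{\sigma,a})_{a\in\R}$ of elements of
$L^2(\Omega;H)$ for which there are step laws $\sigma_n$ with
\begin{equation}\label{eq:strategy}
\sup_{|a|\le M}\E\|x^{\sigma_n,a}-x^{\sigma,a}\|^2\longrightarrow0
\qquad\text{for every }M .
\end{equation}
In that case $\ecost(\sigma_n,a)\to\ecost(\sigma,a)$, uniformly for $a$ in
bounded sets. The strategy is \emph{tame} if the $\sigma_n$ can be chosen with a
common constant $K$ and with mesh tending to zero.

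These are the definitions of \cite[Chapters 1 and 4]{CEFR}, except that a
general strategy is defined there as a limit, in the sense of
\eqref{eq:strategy}, of tame strategies. By a diagonal argument it is then a
limit of step laws. So every competitor allowed in \cite{CEFR} is allowed here.
Our optimal strategies are tame, and so they are allowed there.

Besides It\^o's formula, we use two facts about Brownian motion. The first
follows from the reflection principle:
\begin{equation}\label{eq:gauss}
\E\exp\big(c\|W\|_\infty^2\big)<\infty\qquad\text{for }c<1/(2T).
\end{equation}
For the second, let $\theta$ be progressively measurable with
$\int_0^T\theta^2\,dt<\infty$ almost surely, and let
$Y(t)=\exp(\int_0^t\theta\,dW-\frac12\int_0^t\theta^2\,ds)$. If $[0,T]$ can be
divided into finitely many intervals $J$ with
$\E\exp(\frac12\int_J\theta^2\,dt)<\infty$, then $Y$ is a martingale (Novikov;
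\cite[Corollary 3.5.14]{KS}). Whenever $Y$ is a martingale,
$W(t)-\int_0^t\theta\,ds$ is an $(\cF_t)$-Brownian motion under the measure
$Y(T)\,d\Prob$ (Girsanov; \cite[Theorem 3.5.1]{KS}).

\section{Dependence of the Cost on the Parameter}

In this section $\sigma$ is any control law. The PDE Assumption is not used.

\subsection{The Likelihood}

For a trajectory $x$ and a complex number $z$, set
\[
L_z(t)=\exp\Big(z\zo(t)-\frac{z^2}{2}\zt(t)\Big),\qquad L_z=L_z(T).
\]

\begin{lem}[Lemma on Likelihoods]\label{lem:likelihood}
For real $a$, the process $L_a(t)$ evaluated along $x^{\sigma,0}$ is a
martingale. For real $a,b$ and Borel $F\ge0$,
\begin{equation}\label{eq:likelihood}
\E^\sigma_a[F]=\E^\sigma_0[L_aF]=\E^\sigma_b\big[(L_a/L_b)F\big].
\end{equation}
\end{lem}

\begin{proof}
Let $(q,u)=x^{\sigma,0}$. By \eqref{eq:zetaito}, $L_a(t)$ is the process $Y(t)$
above, with $\theta=aq$. By \eqref{eq:apriori} and \eqref{eq:gauss}, Novikov's
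condition holds on all sufficiently short intervals, so $L_a(t)$ is a
martingale.

Under $L_a\,d\Prob$, the process $B(t)=W(t)-a\int_0^tq\,ds$ is an
$(\cF_t)$-Brownian motion. It is therefore independent of $\xi$, and the
distribution of $\xi$ is unchanged because $L_a(0)=1$. Now $(q,u)$ is a
trajectory for $(a,B)$ that obeys $\sigma$. By (L1), its distribution under
$L_a\,d\Prob$ is that of $x^{\sigma,a}$ under $\Prob$. This proves the first
equality. The second is the first applied to $b$ and $(L_a/L_b)F$.
\end{proof}

\subsection{Analyticity}

\begin{lem}[Lemma on Analyticity]\label{lem:analytic}
The function $a\mapsto\ecost(\sigma,a)$ is real-analytic on $\R$.
\end{lem}

\begin{proof}
For $z=\alpha+i\beta$ we have $|L_z|=L_\alpha\exp(\frac12\beta^2\zt(T))$. Hence,
by \eqref{eq:likelihood},
\[
\E^\sigma_0\big[\|x\|^2|L_z|\big]
=\E^\sigma_\alpha\big[\|x\|^2\exp(\tfrac12\beta^2\zt(T))\big].
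\]
Fix $M$. By \eqref{eq:apriori} and \eqref{eq:gauss}, this is bounded on a
rectangle $|\alpha|<M$, $|\beta|<\beta_M$ for some $\beta_M>0$. So
$f(z)=\E^\sigma_0[\|x\|^2L_z]$ is defined and bounded there. Since $L_z$ is
entire in $z$, Fubini's theorem shows that $f$ satisfies Cauchy's integral
formula on every closed disc in the rectangle. Thus $f$ is holomorphic. For real
$a$, \eqref{eq:likelihood} gives $f(a)=\ecost(\sigma,a)$.
\end{proof}

\subsection{Undercontrol}

\begin{lem}[Lemma on Exponential Growth]\label{lem:growth}
Suppose that the trajectories obeying $\sigma$ satisfy $|u(t)|\le K(1+|q(t)|)$,
where $K>0$. Then for $a\ge2K+2K^2$,
\[
\ecost(\sigma,a)\ge\frac{e^{aT}-1-aT}{2a^2}.
\]
\end{lem}

\begin{proof}
We have $2|qu|\le(2K+2K^2)q^2+\frac12\le aq^2+\frac12$. By It\^o's formula,
$v(t)=\E^\sigma_a[q(t)^2]$ is absolutely continuous, with
\[
v'=2av+2\,\E^\sigma_a[qu]+1\ge av+\tfrac12 .
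\]
Hence $v(t)\ge(e^{at}-1)/(2a)$. Now integrate over $[0,T]$.
\end{proof}

\section{The Bayesian Control Law}

\subsection{Setup}

In this section and the next, we fix a prior $\mu$ for which the PDE Assumption
holds, and we write $S_0=S(q_0,0,0,0)$. For any trajectory $x$, define
\[
e(t)=u(t)-\uopt\big(q(t),t,\zo(t),\zt(t)\big),\qquad D(x)=\int_0^Te(t)^2\,dt,
\]
with $\zo,\zt$ as in \eqref{eq:zeta}. The feedback $\sigma_\mu$ is the condition
$e\equiv0$. Since $\uopt$ has continuous first derivatives in $(q,\zo,\zt)$, it
is Lipschitz in those variables on bounded sets, uniformly in $t$.

\subsection{Stability Along Each Path}

\begin{lem}[Pathwise Stability Lemma]\label{lem:stability}
The condition $\sigma_\mu$ is a control law. Moreover, for each $M$ there is a
constant $C_M$ with the following property. Let $|a|\le M$ and
$\|w\|_\infty\le M$, let $x$ be any trajectory for $(a,w)$ with $D(x)\le1$, and
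let $x^*$ be the trajectory for $(a,w)$ that obeys $\sigma_\mu$. Then
\begin{equation}\label{eq:stability}
\|x-x^*\|^2\le C_M\,D(x).
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:zeta}, the condition $e\equiv0$ is a system of ordinary
differential equations for the three unknowns $q-w$, $\int_0^tqu\,ds$ and $\zt$.
Its right-hand side is continuous, and locally Lipschitz in the unknowns (extend
$\uopt$ evenly to $\zt<0$). The first bound in \eqref{eq:growth} gives (L2),
hence \eqref{eq:apriori} on the interval of existence, and this rules out
blow-up. Picard's theorem gives a unique solution on $[0,T]$. Up to each time
$t$, it depends continuously on $a$ and on $w|_{[0,t]}$. This proves (L1).

Write $x=(q,u)$ and $x^*=(q^*,u^*)$, and let $C$ denote constants depending only
on $M,q_0,T$ and $S$. Since $|u|\le K(1+|q|)+|e|$ and
$\int_0^T|e|\,dt\le\sqrt T$, Gronwall's inequality gives $\|q\|_\infty\le C$.
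Hence also $\|\zo\|_\infty,\|\zt\|_\infty\le C$. The same bounds hold for $x^*$,
and $\|u^*\|_\infty\le C$.

Let $g(t)=\int_0^t|u-u^*|\,ds$. The noise cancels in the difference
\[
q(t)-q^*(t)=\int_0^te^{a(t-s)}\big(u(s)-u^*(s)\big)\,ds,
\]
so $|q-q^*|\le Cg$. Writing $qu-q^*u^*=q(u-u^*)+u^*(q-q^*)$ in \eqref{eq:zeta},
we get $|\zeta_i-\zeta_i^*|\le Cg$ for $i=1,2$. The Lipschitz property of
$\uopt$ now yields
\[
g'=|u-u^*|\le|e|+Cg\qquad\text{almost everywhere.}
\]
By Gronwall's inequality, $g(T)\le C\int_0^T|e|\,dt\le C\,D(x)^{1/2}$.
Substituting this in the bounds for $|q-q^*|$ and $|u-u^*|$ gives
\eqref{eq:stability}.
\end{proof}

\subsection{The Cost of a Competitor}

\begin{lem}[Lemma on Excess Cost]\label{lem:compare}
For every control law $\sigma$,
\begin{equation}\label{eq:identity}
\ecost(\sigma,\mu)=S_0+\int_I\E^\sigma_a[D]\,d\mu(a).
\end{equation}
\end{lem}

\begin{proof}
We work along $(q,u)=x^{\sigma,0}$, so that $dq=u\,dt+dW$ and $d\zo=q\,dW$. By
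Lemma~\ref{lem:likelihood},
\[
Y(t)=Z\big(\zo(t),\zt(t)\big)=\int_IL_a(t)\,d\mu(a)
\]
is a positive martingale with $Y(0)=1$. By the same lemma, under the measure
$d\Prob_\mu=Y(T)\,d\Prob$ the expectation of $F(x^{\sigma,0})$ is
$\int_I\E^\sigma_a[F]\,d\mu(a)$.

Since $\partial_{\zt}Z+\frac12\partial_{\zo}^2Z=0$, It\^o's formula gives
$dY=\bar aq\,Y\,dW$. By Girsanov's theorem, $B(t)=W(t)-\int_0^t\bar aq\,ds$ is a
Brownian motion under $\Prob_\mu$. In terms of $B$,
\[
dq=(\bar aq+u)\,dt+dB,\qquad d\zo=\bar aq^2\,dt+q\,dB,\qquad d\zt=q^2\,dt .
\]
Apply It\^o's formula to $S(q(t),t,\zo(t),\zt(t))$. By \eqref{eq:pde} and
$\partial_qS=-2\uopt$, the drift is
\[
(u-\uopt)\,\partial_qS-q^2-\uopt^2=(u-\uopt)^2-q^2-u^2 .
\]
Since $S$ vanishes at $t=T$, we obtain
\[
0=S_0+D(x)-\|x\|^2+\int_0^T(\partial_qS+q\,\partial_{\zo}S)\,dB .
\]
By \eqref{eq:growth}, \eqref{eq:apriori} and \eqref{eq:gauss}, the quantities
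$D(x)$, $\|x\|^2$ and $\|\partial_qS+q\,\partial_{\zo}S\|_\infty$ have second
moments under $\Prob^\sigma_a$ that are bounded for $a\in I$. They are therefore
square integrable under $\Prob_\mu$, and the stochastic integral has mean zero.
Taking expectations under $\Prob_\mu$ gives \eqref{eq:identity}.
\end{proof}

\subsection{The Main Lemma on Bayesian Control}

Identity \eqref{eq:identity} controls $D$ only on average with respect to $\mu$.
The next lemma transfers this control to any value of $a$, whether or not it
lies in the support of $\mu$. The laws $\sigma_n$ need not share a constant $K$.

\begin{lem}[Main Lemma on Bayesian Control]\label{lem:minimizing}
Let $\sigma_n$ be control laws with $\ecost(\sigma_n,\mu)\to S_0$. Let $a\in\R$
satisfy $\sup_n\ecost(\sigma_n,a)<\infty$. Then
$\|x^{\sigma_n,a}-x^{\sigma_\mu,a}\|\to0$ in probability, and
\begin{equation}\label{eq:lsc}
\ecost(\sigma_\mu,a)\le\liminf_{n\to\infty}\ecost(\sigma_n,a).
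\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:identity} there are $b_n\in I$ with $\E^{\sigma_n}_{b_n}[D]\to0$.
Let $\Lambda_n=\log(L_a/L_{b_n})$. Along $x^{\sigma_n,a}$, formula
\eqref{eq:zetaito} gives
\[
\Lambda_n=(a-b_n)\int_0^Tq\,dW+\tfrac12(a-b_n)^2\int_0^Tq^2\,dt .
\]
Since $\E^{\sigma_n}_a\int_0^Tq^2\,dt\le\ecost(\sigma_n,a)$, the It\^o isometry
shows that $\E^{\sigma_n}_a|\Lambda_n|\le C$, with $C$ independent of $n$. For
$\eta,\lambda>0$, split according to whether $\Lambda_n>\lambda$. By
\eqref{eq:likelihood} and Markov's inequality,
\[
\Prob^{\sigma_n}_a[D>\eta]
\le\Prob^{\sigma_n}_a[\Lambda_n>\lambda]
   +e^{\lambda}\,\Prob^{\sigma_n}_{b_n}[D>\eta]
\le\frac{C}{\lambda}+\frac{e^{\lambda}}{\eta}\,\E^{\sigma_n}_{b_n}[D].
\]
Letting $n\to\infty$ and then $\lambda\to\infty$, we see that
$D(x^{\sigma_n,a})\to0$ in probability. Since $\|W\|_\infty$ is finite,
\eqref{eq:stability} gives $\|x^{\sigma_n,a}-x^{\sigma_\mu,a}\|\to0$ in
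probability. Fatou's lemma then gives \eqref{eq:lsc}.
\end{proof}

\section{From Control Laws to Strategies}

\subsection{Sampling the Feedback}

\begin{lem}[Sampling Lemma]\label{lem:sampling}
The family $(x^{\sigma_\mu,a})_{a\in\R}$ is a tame strategy.
\end{lem}

\begin{proof}
Let $h=T/n$ and $t_k=kh$. Let $\sigma_n$ be the step law whose value on
$[t_k,t_{k+1})$ is defined recursively by
$u_k=\uopt(q(t_k),t_k,\hat\zeta_{1,k},\hat\zeta_{2,k})$, where
\[
\hat\zeta_{1,k}=\tfrac12\big(q(t_k)^2-q_0^2-t_k\big)-h\sum_{j<k}q(t_j)u_j,
\qquad \hat\zeta_{2,k}=h\sum_{j<k}q(t_j)^2 .
\]
By \eqref{eq:growth}, all the $\sigma_n$ have the same constant $K$. To prove
\eqref{eq:strategy}, it suffices to show that
$\E\|x^{\sigma_n,a_n}-x^{\sigma_\mu,a_n}\|^2\to0$ for every bounded sequence
$(a_n)$.

Fix a path of $W$ and consider the trajectories $x^{\sigma_n,a_n}$. By
\eqref{eq:apriori} they are uniformly bounded. So $q-W$ is Lipschitz, uniformly
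in $n$, and the paths $q$ are equicontinuous. Comparing the sums above with the
integrals in \eqref{eq:zeta}, we find that $q(t)-q(t_k)$ and
$\zeta_i(t)-\hat\zeta_{i,k}$ tend to zero, uniformly in $k$ and in
$t\in[t_k,t_{k+1})$. As $\uopt$ is uniformly continuous on compact sets,
$D(x^{\sigma_n,a_n})\to0$.

By \eqref{eq:stability}, $\|x^{\sigma_n,a_n}-x^{\sigma_\mu,a_n}\|\to0$ for every
path. This norm is at most $C(1+\|W\|_\infty)$ by \eqref{eq:apriori}, so
dominated convergence finishes the proof.
\end{proof}

\subsection{Proofs of the Bayesian Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
By Lemma~\ref{lem:sampling}, $\sigma_\mu$ is a tame strategy. Its trajectories
have $D=0$, so \eqref{eq:identity} gives (A).

Let $\sigma'$ be a strategy, and let $\sigma_n$ be step laws converging to it as
in \eqref{eq:strategy}. By \eqref{eq:identity},
$\ecost(\sigma',\mu)=\lim_n\ecost(\sigma_n,\mu)\ge S_0$. Suppose that equality
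holds. For each real $a$ the sequence $\ecost(\sigma_n,a)$ converges, so
Lemma~\ref{lem:minimizing} applies and $x^{\sigma_n,a}\to x^{\sigma_\mu,a}$ in
probability. Hence $x^{\sigma',a}=x^{\sigma_\mu,a}$ almost surely, for every
$a$. This proves (B).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Let $\mathbf E$ denote integration over $I\times\Omega$ with respect to
$\mu\times\Prob$. Suppose that the theorem fails for some $\varepsilon$.
Approximating the offending strategies as in \eqref{eq:strategy}, we find step
laws $\sigma_n$ such that $x_n=x^{\sigma_n,a}$ and $x=x^{\sigma_\mu,a}$ satisfy
\[
\mathbf E\|x_n\|^2\to S_0=\mathbf E\|x\|^2,\qquad
\mathbf E\|x_n-x\|^2\ge\varepsilon/2 .
\]
By \eqref{eq:identity}, $\mathbf E[D(x_n)]\to0$. So \eqref{eq:stability} gives
$\|x_n-x\|\to0$ in measure on $I\times\Omega$. Fatou's lemma, applied to the
nonnegative functions $2\|x_n\|^2+2\|x\|^2-\|x_n-x\|^2$, now yields
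$4S_0\le4S_0-\varepsilon/2$, a contradiction.
\end{proof}

\section{Agnostic Control}

\subsection{Regret}

We recall the classical solution for known $a$ (see \cite{Astrom}). With
$r=\sqrt{1+a^2}$, the function
\[
\kappa(s,a)=\frac{\tanh(rs)}{r-a\tanh(rs)}
\]
solves $\partial_s\kappa=1+2a\kappa-\kappa^2$ with $\kappa(0,a)=0$. It is
real-analytic on $\R^2$, and $0<\kappa\le r+a$ for $s>0$. Substitution in
\eqref{eq:pde} shows that $S=\kappa(T-t,a)q^2+\int_0^{T-t}\kappa(s,a)\,ds$
satisfies the PDE Assumption for the point mass $\delta_a$, for which
$\bar a\equiv a$. So Theorem~\ref{thm:1}, applied on any interval containing
$a$, gives
\[
\eopt(a)=\kappa(T,a)\,q_0^2+\int_0^T\kappa(s,a)\,ds .
\]
This function is positive, real-analytic on $\R$, and $O(a)$ as $a\to+\infty$.

Consequently each regret in \eqref{eq:regrets} has the form
\begin{equation}\label{eq:rho}
\regret(\sigma,a)=\rho_0(a)+\rho_1(a)\,\ecost(\sigma,a),
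\end{equation}
where $\rho_0,\rho_1$ are real-analytic on $\R$, $\rho_1>0$ on $I$, and for each
$\varepsilon>0$,
\begin{equation}\label{eq:rhogrowth}
\rho_0(a)\ge-e^{\varepsilon a},\qquad \rho_1(a)\ge e^{-\varepsilon a}
\qquad\text{for all large }a>0 .
\end{equation}
We use only these properties. The proof therefore also covers the more general
regrets for which a finitely supported prior is obtained in
\cite[Chapter 5]{CEFR}.

\subsection{A Least Favorable Prior}\label{sec:main}

For a probability measure $\nu$ on $I$, write
$\regret(\sigma,\nu)=\int_I\regret(\sigma,a)\,d\nu(a)$, and set
\[
\Phi(\nu)=\inf\{\regret(\sigma,\nu):\sigma\text{ a step law}\}.
\]
This is finite, since $\regret(\sigma,a)\ge\rho_0(a)$ on $I$. By
Lemma~\ref{lem:analytic}, each function $\nu\mapsto\regret(\sigma,\nu)$ in the
infimum is weakly continuous. So $\Phi$ is upper semicontinuous on the weakly
compact set of probability measures on $I$, and it attains its maximum $\Phi_*$
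at some $\nu_*$. Define the prior
\[
d\mu=\frac{\rho_1\,d\nu_*}{\int_I\rho_1\,d\nu_*}.
\]
From now on we assume the PDE Assumption for this one prior. By \eqref{eq:rho},
\begin{equation}\label{eq:affine}
\regret(\sigma,\nu_*)=\int_I\rho_0\,d\nu_*
+\Big(\int_I\rho_1\,d\nu_*\Big)\,\ecost(\sigma,\mu).
\end{equation}
The strategy $\sigma_\mu$ is optimal for $\mu$ and is a limit of step laws.
Hence, for every strategy $\sigma'$,
\begin{equation}\label{eq:value}
\regret(\sigma',\nu_*)\ge\regret(\sigma_\mu,\nu_*)=\Phi_*,
\end{equation}
and by Theorem~\ref{thm:1}(B) equality holds only if $\sigma'=\sigma_\mu$.

\begin{lem}[Main Lemma on Agnostic Control]\label{lem:agnostic}
For every $a\in I$, we have $\regret(\sigma_\mu,a)\le\Phi_*$.
\end{lem}

\begin{proof}
For $n\ge2$ let $\nu_n=(1-\frac1n)\nu_*+\frac1n\delta_a$. Since
$\Phi(\nu_n)\le\Phi_*$, there is a step law $\sigma_n$ with
$\regret(\sigma_n,\nu_n)\le\Phi_*+n^{-2}$. In terms of
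\[
\alpha_n=\regret(\sigma_n,\nu_*)-\Phi_*,\qquad
\beta_n=\regret(\sigma_n,a)-\Phi_*,
\]
this inequality reads
\[
(n-1)\alpha_n+\beta_n\le\frac1n .
\]
Here $\alpha_n\ge0$ and $\beta_n\ge\rho_0(a)-\Phi_*$. It follows that
$\beta_n\le1/n$ and that $\alpha_n\to0$.

By \eqref{eq:affine} and \eqref{eq:value}, $\alpha_n\to0$ means that
$\ecost(\sigma_n,\mu)\to\ecost(\sigma_\mu,\mu)=S_0$. Since $\rho_1(a)>0$, the
bound on $\beta_n$ shows that $\ecost(\sigma_n,a)$ is bounded. So
Lemma~\ref{lem:minimizing} applies, and \eqref{eq:lsc} gives
\[
\regret(\sigma_\mu,a)\le\liminf_{n\to\infty}\regret(\sigma_n,a)\le\Phi_* .
\qedhere
\]
\end{proof}

\subsection{The Finite Set of Worst Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
Take $\mu$ as above, $\sigma=\sigma_\mu$, and
\[
E=\{a\in I:\regret(\sigma,a)=\Phi_*\}.
\]
Theorem~\ref{thm:1} shows that $\sigma$ is tame and gives (I).

The continuous function $\regret(\sigma,\cdot)$ is at most $\Phi_*$ on $I$ by
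Lemma~\ref{lem:agnostic}, and its mean with respect to $\nu_*$ is $\Phi_*$ by
\eqref{eq:value}. Hence the closed set $E$ has full measure for $\nu_*$, and so
also for $\mu$. This gives (II). In particular $E$ is not empty. Therefore
$\regret^*(\sigma)=\Phi_*$, and (III) holds.

For any strategy $\sigma'$, \eqref{eq:value} gives
\[
\regret^*(\sigma')\ge\regret(\sigma',\nu_*)\ge\Phi_*=\regret^*(\sigma),
\]
and the second inequality is strict unless $\sigma'=\sigma$. This is (IV).

It remains to show that $E$ is finite. By Lemma~\ref{lem:analytic}, the function
$\regret(\sigma,\cdot)$ is real-analytic on all of $\R$. By \eqref{eq:growth},
Lemma~\ref{lem:growth} applies to $\sigma$. Together with \eqref{eq:rhogrowth}
for $\varepsilon=T/3$, it shows that $\regret(\sigma,a)\to\infty$ as
$a\to+\infty$. The function is therefore not constant, so it takes the value
$\Phi_*$ at only finitely many points of the compact interval $I$.
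\end{proof}

\end{document}
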